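\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Where Gaussian Optimality Ends: R\'enyi Order One Half and the Failure of Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian inputs minimize the output R\'enyi entropies of order $\alpha\ge1$ of
every bosonic Gaussian channel, and for phase-insensitive channels they
minimize every concave trace functional of the output. We find the exact range
of the first statement and show that the second does not extend to general
channels. For $1/2\le\alpha<1$, the minimum output R\'enyi entropy of every
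finite-mode Gaussian channel is additive and is given by Gaussian inputs. For
each $0<\alpha<1/2$, there is a channel with one input mode for which the vacuum
with a small three-photon component beats every Gaussian input. Among strictly
concave functions with finite slope at zero, only powers, up to a linear term,
define trace functionals with Gaussian optimizers for all channels. Gaussian
majorization therefore fails, already with one input and two output modes. For
the R\'enyi entanglement of formation the threshold is one: at each order
$0<\alpha<1$, some two-mode Gaussian states have decompositions that beat every
randomly displaced Gaussian seed.
\end{abstract}

\maketitle

How pure can the output of a noisy optical device be? For the Gaussian channels
that model loss, amplification and thermal noise, the expected answer is that no
input does better than a Gaussian one. This is the \emph{Gaussian optimizers}
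conjecture \cite{GGLMS,HolevoReview,DTGA}, a quantum counterpart of Lieb's
theorem on Gaussian kernels \cite{Lieb}. For phase-insensitive channels, that is,
gauge-covariant or contravariant ones, it holds in the strongest sense. The
output of a coherent state \emph{majorizes} all other outputs, so it minimizes
$\Tr f(\rho_{\rm out})$ for every concave $f$ \cite{GGCH,MGH,GHM}.

General multimode channels resisted much longer. Gao and Adesso recently settled
the von Neumann entropy \cite{GA1} and then all R\'enyi orders $\alpha\ge1$
\cite{GA2}. They also showed that Gaussian decompositions attain the
entanglement of formation of Gaussian states at these orders, building on the
two-mode result of Ref.~\cite{Adesso}. Their arguments treat one order at a time
and give no majorization. This leaves open whether R\'enyi entropies are
convenient instances of a general principle or whether Gaussian optimality
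depends on their form. It also leaves open all orders below one, which are
sensitive to the small eigenvalues of the output.

In this Letter we locate the boundary. Gaussian inputs are optimal for all
channels at order $\alpha>0$ exactly when $\alpha\ge1/2$
(Theorem~\ref{thm:threshold}). Among strictly concave functions with finite slope
at zero, Gaussian optimality singles out the powers (Theorem~\ref{thm:rigid}), so
no majorization principle holds for general Gaussian channels
(Corollary~\ref{cor:major}). For the entanglement of formation, Gaussian
optimality stops at order one (Theorem~\ref{thm:formation}).

The failures of Gaussian optimality closest to ours concern other problems: the
logarithmic negativity at fixed covariance \cite{WGC} and the entanglement of
formation of fermions \cite{AdessoFermi}. To our knowledge, ours are the first
examples in which a non-Gaussian input beats all Gaussian ones for a concave
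trace functional of the output of a bosonic Gaussian channel, with no constraint
on the input.

\emph{Gaussian channels and their outputs.}---All systems have finitely many
modes, and the input energy is unrestricted. Write
$S_\alpha(\omega)=(1-\alpha)^{-1}\log\Tr\omega^\alpha$ and
\begin{equation}
 S_\alpha^{\min}(\cN)=\inf_\rho S_\alpha[\cN(\rho)] .
\end{equation}
Let $S_\alpha^{\rm G}(\cN)$ be the same infimum over Gaussian inputs. Pure inputs
suffice in both. Corollary~2 of Ref.~\cite{GA2} states that
$S_\alpha^{\min}=S_\alpha^{\rm G}$ for every Gaussian channel and all
$\alpha\in[1,\infty]$, and that this quantity is additive.

Our channel counterexamples come from one optical circuit. Take $k$ two-mode
squeezers, with parameters $\lambda_j=\tanh r_j$. A passive interferometer
spreads a single input mode over their signal ports, with amplitudes $x_j$, and
their idler ports, with amplitudes $y_j$, where $|x|^2+|y|^2=1$. All other
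inputs of the interferometer are in the vacuum. The $k$ signals are the output
and the idlers are discarded. We call this channel $\cN_{\lambda,x,y}$. Its
phase sensitivity enters through the products $x_jy_j$. When these have
different signs, squeezing the input cools one output mode and heats another.

\emph{The threshold order.}---Our first result completes the R\'enyi scale.

\begin{theorem}[Threshold at order one half]\label{thm:threshold}
(a) Let $1/2\le\alpha<1$. All finite-mode Gaussian channels satisfy
$S_\alpha^{\min}(\cN)=S_\alpha^{\rm G}(\cN)$ and
\begin{equation}
 S_\alpha^{\min}(\cN_1\otimes\cN_2)=S_\alpha^{\min}(\cN_1)+S_\alpha^{\min}(\cN_2).
\end{equation}
(b) Let $0<\alpha<1/2$. There is a channel $\cN_{\lambda,x,y}$ with four output
modes for which the vacuum attains $S_\alpha^{\rm G}$, while the normalized input
$\ket0+t\ket3$ has strictly smaller output entropy $S_\alpha$ for all sufficiently
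small real $t\ne0$.
\end{theorem}

Complete proofs of all results are in the Supplemental Material. The additivity
in part (a) is special to Gaussian channels, since it fails for general channels
at every order \cite{LLNW}.

Part (a) is a \emph{lower} bound on a Schatten norm with exponent
$p=2\alpha<2$. The upper bounds of Ref.~\cite{GA2}, for $p>2$, use the
qubit-replacement method of Ref.~\cite{BeigiMehrabi} and a scalar inequality
whose reversed form is false for $p<2$. We instead take an extremizer among
polynomials of bounded degree, mix it with a Gaussian on a beam splitter, and
compare second variations. Mixing with a Gaussian extremizer is Lieb's idea
\cite{Lieb}. Second variations at product inputs were used by Gour and Friedland
to prove local additivity \cite{GF}. Comparisons of second variations at an
extremizer also drive recent proofs of other bosonic inequalities
\cite{EPnI,GA1,Young}. The ingredient that makes the method work here is the
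tensor inequality~\eqref{eq:tensor}, valid for $1<p<2$.

Part (b) rests on a resonance. Two weakly excited output modes are tuned so that
two photons in one are exactly as likely as one photon in the other. A
three-photon input couples these two levels, while squeezing does not. Below
order $1/2$ the coupling lowers the entropy, as explained in the End Matter.

\emph{Beyond R\'enyi entropies.}---Say that $f$ \emph{has Gaussian optimizers} if,
for every finite-mode Gaussian channel, the infimum of $\Tr f[\cN(\rho)]$ over
all inputs equals its infimum over Gaussian inputs.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $f$ be continuous and strictly concave on $[0,1]$, with $f(0)=0$ and
$f'(0)<\infty$. Then $f$ has Gaussian optimizers if and only if
\begin{equation}
 f(x)=ax-bx^\alpha,\qquad a\in\mathbb R,\quad b>0,\quad\alpha>1 .
\end{equation}
For every other such $f$, Gaussian inputs are strictly suboptimal for some
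channel $\cN_{\lambda,x,y}$ with two output modes.
\end{theorem}

Thus Gaussian inputs maximize $\Tr\rho_{\rm out}^2$ for every channel, and also
$\Tr\rho_{\rm out}^3$, but they need not maximize the sum. The reason is a count
of conditions. An optimal input must be stationary against the addition of $2,4,
6,\ldots$ photons, and squeezing can enforce only the first of these conditions.
For a power of the output state, the first implies all the others. We show that
this happens for no other $f$ in the class.

\begin{corollary}[No Gaussian majorization]\label{cor:major}
There is a Gaussian channel with one input and two output modes, and an input
whose output spectrum is not majorized by the output spectrum of any Gaussian
input, nor by any convex combination of such spectra, each arranged in
decreasing order.
\end{corollary}

Indeed, such a majorization would give $\Tr f(\rho_{\rm out})$ at least its
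Gaussian infimum for every concave $f$, and $f(x)=-x^2-x^3$ violates this.
Reference~\cite{GA2} observed that the best Gaussian seed for the entanglement of
formation can depend on the order. Corollary~\ref{cor:major} is an obstruction of
a different kind, since it persists when every functional may choose its own
Gaussian input.

\emph{Preparing a Gaussian state below order one.}---A bipartite Gaussian state
$\rho_V$ with covariance $V$ is obtained by randomly displacing any pure Gaussian
\emph{seed} with covariance $\Gamma\le V$ \cite{Wolf}. Let $G_\alpha(V)$ be the
least R\'enyi entanglement $S_\alpha(\psi_A)$ of such a seed. For $0<\alpha<1$ the
two unrestricted R\'enyi entanglements of formation of Ref.~\cite{GA2} read
\begin{align}
 E^{\rm av}_{F,\alpha}(\rho)&=\inf_\mu\int S_\alpha(\psi_A)\,\dd\mu,\\
 E^{\rm c}_{F,\alpha}(\rho)&=\frac{\alpha}{1-\alpha}\log\inf_\mu\int\|\psi_A\|_\alpha\,\dd\mu ,
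\end{align}
where $\mu$ ranges over pure-state ensembles of $\rho$ and
$\|\omega\|_\alpha=(\Tr\omega^\alpha)^{1/\alpha}$. Their counterparts for
$\alpha\ge1$ equal $G_\alpha(V)$ on Gaussian states \cite{GA1,GA2}.

Let $S_\lambda$ be a two-mode squeezer. For $0<\delta<1$ consider the squeezed
coherent states
\begin{equation}
 \ket{\psi_\zeta}=S_\lambda\ket{\zeta}_A\ket{\delta\bar\zeta}_B ,\qquad\zeta\in\mathbb C,
 \label{eq:family}
\end{equation}
and average them over a centered circular Gaussian law of $\zeta$ with nonzero
variance. The result is a two-mode Gaussian state $\rho_V$.

\begin{theorem}[Formation below order one]\label{thm:formation}
Let $0<\alpha<1$ and $0<\lambda<1$. For all sufficiently small $\delta>0$, these
states satisfy
\begin{equation}
 E^{\rm av}_{F,\alpha}(\rho_V)\le E^{\rm c}_{F,\alpha}(\rho_V)<G_\alpha(V).
\end{equation}
\end{theorem}

The improvement redecomposes groups of five displaced seeds, splitting off a
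component close to a squeezed two-photon state.

\emph{Discussion.}---Together with Refs.~\cite{GA1,GA2}, these results determine
all positive R\'enyi orders at which Gaussian optimality is universal:
$\alpha\ge1/2$ for channel outputs, and $\alpha\ge1$ for the entanglement of
formation. The two problems share a proof above order one, but have different
answers for $1/2\le\alpha<1$. Theorem~\ref{thm:rigid} shows that the use of
powers in that proof is essential, and that the majorization theorem for
phase-insensitive channels cannot be extended to all Gaussian channels.

Two questions remain open here. We have not decided whether $S_\alpha^{\min}$ is
additive on Gaussian channels for $\alpha<1/2$. Nor have we classified the concave
functions with infinite slope at zero beyond the R\'enyi family.

\section*{End Matter}

\emph{Why one half.}---The following picture motivates the construction proved in
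Sec.~\ref{sm:below}. The quantity $\Tr\rho_{\rm out}^\alpha$ is the sum of the
$p$th powers of the Schmidt coefficients of the output--environment vector, with
$p=2\alpha$. Couple two equal Schmidt coefficients $\sigma$ by an off-diagonal
entry $t\sigma$. They become $\sigma(1\pm t)$ and contribute
\begin{equation}
 \sigma^p\bigl[2+p(p-1)t^2+O(t^4)\bigr].
\end{equation}
The coupling is favorable exactly when $p<1$.

We use two strong squeezers with parameter $\lambda_0$ and two weak ones with
parameters $\lambda$ and $\lambda^2$. The weak pairs have a common Schmidt
coefficient $\lambda^2$, and the input $\ket3$ couples its two copies. Let
$\gamma$ be the suitably normalized weight of the weak pairs. The gain from this
coupling is of order $\gamma^3$. The strong pairs are there to make squeezing
unprofitable, which requires a stiffness of order $\gamma^2$. They also resist
the three-photon perturbation, but only at order $\gamma^2$. For large $\gamma$
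the resonance wins.

\clearpage
\onecolumngrid
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{section}{0}\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}{\large\bfseries Supplemental Material}\end{center}

Section~\ref{sm:prelim} computes second variations at Gaussian vectors.
Section~\ref{sm:above} proves Theorem~\ref{thm:threshold}(a).
Section~\ref{sm:landscape} gives the output spectrum of $\cN_{\lambda,x,y}$ for
all pure Gaussian inputs. This is used in Sec.~\ref{sm:below} for
Theorem~\ref{thm:threshold}(b) and in Sec.~\ref{sm:rigid} for
Theorem~\ref{thm:rigid}. Section~\ref{sm:formation} proves
Theorem~\ref{thm:formation}. Except in Sec.~\ref{sm:rigid}, $0<\alpha<1$ and
$p=2\alpha$.

\section{Second variations at Gaussian vectors}\label{sm:prelim}

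Let $e(v)=\exp(v\cdot a^\dagger)\ket0$. A polynomial $f$ is identified with the
vector $f(a^\dagger)\ket0=f(\partial_v)e(v)|_{v=0}$. For a bipartite vector $\psi$,
$T_\psi$ is its matrix of coefficients in the Fock bases, so that
$\Tr\psi_A^\alpha=\|T_\psi\|_p^p$. We write $\mathcal S_p$ for the Schatten class.

Every Gaussian channel has a Gaussian Stinespring isometry $J$ \cite{Caruso}. It
maps input displacements to local displacements. Fix a pure Gaussian input and
move it to the vacuum by a Gaussian unitary. After adding vacuum modes if
necessary, local Gaussian unitaries bring its image to a product
$\Psi_\lambda=S_\lambda\ket0$ of two-mode squeezed vacua, with Schmidt
coefficients proportional to $\prod_j\lambda_j^{n_j}$ and $0\le\lambda_j<1$
\cite{BR}. Then $S_\lambda^\dagger J$ is a Gaussian isometry that preserves the
vacuum, hence is passive:
\begin{equation}
 Je(v)=S_\lambda e(Lv),\qquad L^\dagger L=1 .
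 \label{eq:normal}
\end{equation}
The channel $\cN_{\lambda,x,y}$ is the case $Lv=(vx,vy)$. For one pair, with
$z=(x,y)$ and $c=\sqrt{1-\lambda^2}$, normal ordering gives
\begin{equation}
 T_{S_\lambda e(z)}=e^{-\lambda xy}\,e^{cxa^\dagger}\,T_{\Psi_\lambda}\,e^{cya}.
 \label{eq:coherent}
\end{equation}
Its entries decay exponentially, locally uniformly in $z$.

Define the positive even functions
\begin{equation}
 h(u)=\frac{\sinh pu}{\sinh2u},\qquad d(u)=\frac{\sinh(2-p)u}{\sinh2u}.
\end{equation}
They decrease to zero as $|u|\to\infty$, from $h(0)=\alpha$ and $d(0)=1-\alpha$.
Let $X$ have singular values $\sigma_i$, write all matrices in singular bases of
$X$, and put $u_{il}=\frac12\log(\sigma_i/\sigma_l)$. Set
\begin{equation}
 \ell_X(Y)=\sum_i\sigma_i^{p-1}Y_{ii},\quad
 H_X(Y,Y')=\sum_{i,l}(\sigma_i\sigma_l)^{\alpha-1}h(u_{il})\overline{Y_{il}}Y'_{il},\quad
 D_X(Y,Y')=\sum_{i,l}(\sigma_i\sigma_l)^{\alpha-1}d(u_{il})Y_{il}Y'_{li}.
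\end{equation}
A single argument means $Y'=Y$, and $Q_X=H_X-\operatorname{Re}D_X$. For a finite
invertible $X$ and real $t$, the Daleckii--Krein formula \cite{Bhatia} applied to
the Hermitian dilation gives
\begin{equation}
 \|X+tY\|_p^p=\|X\|_p^p+pt\operatorname{Re}\ell_X(Y)+\alpha t^2Q_X(Y)+O(t^3).
 \label{eq:taylor}
\end{equation}
This is the expansion used in Ref.~\cite{GA2}, whose $d_p$ has the opposite sign.
The weight in $H_X$ equals $(\sigma_i^p-\sigma_l^p)/(\sigma_i^2-\sigma_l^2)$. For
$p>1$ we extend both weights by continuity when exactly one singular value
vanishes; the weight in $D_X$ is then zero. When both vanish, the weights in $H_X$
and $D_X$ are $+\infty$ and $0$.

Write $\lambda_j=e^{-2u_j}$, $g=\|T_{\Psi_\lambda}\|_p$, $T=T_{\Psi_\lambda}/g$, and
\begin{equation}
 \kappa_j=\frac{d(u_j)}{h(u_j)}=\frac{\lambda_j^{p-1}-\lambda_j}{1-\lambda_j^p},\qquad
 q(z)=\sum_j\kappa_jx_jy_j,\qquad
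 W(z)=\frac{e^{-q(z)}}{g}\,T_{S_\lambda e(z)}=\sum_{k\ge0}\frac{W_k(z)}{\sqrt{k!}},
\end{equation}
where $W_k$ is homogeneous of degree $k$. The ordering factor $e^{-q}$ is that of
Ref.~\cite{GA2}.

\begin{lemma}[Wick formulas]\label{lem:wick}
If all $\lambda_j>0$, then $\ell_T(W(z))=1$,
$H_T(W_k(z))=\int h\,\dd\mu^{*k}$ and $D_T(W_k(z))=\int d\,\dd\nu^{*k}$, where
\begin{equation}
 \mu=\sum_j\frac{|x_j|^2\delta_{-u_j}+|y_j|^2\delta_{u_j}}{h(u_j)},\qquad
 \nu=\sum_j\frac{x_jy_j(\delta_{-u_j}+\delta_{u_j})}{h(u_j)} .
\end{equation}
In particular $H_T(W_1(z))=|z|^2$ and $D_T(W_1(z))=2q(z)$. For $p>1$, these two
identities and $\ell_T(W(z))=1$ also hold when some $\lambda_j$ vanish.
\end{lemma}

\begin{proof}
Take one pair. By Eq.~\eqref{eq:coherent}, $W(z)=T^{1/2}ET^{1/2}$, where $E$ is a
multiple of $\exp[c\lambda^{-1/2}xa^\dagger]\exp[c\lambda^{-1/2}ya]$. In the
thermal state $T^p$ this product has mean
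$\exp[xyc^2\lambda^{p-1}/(1-\lambda^p)]=e^{(\kappa+\lambda)xy}$. Hence $E$ has mean
one, that is, $\ell_T(W(z))=1$. For real $\vartheta$, the sum
$\sum_{i,l}(\sigma_i\sigma_l)^{\alpha-1}e^{i\vartheta u_{il}}\overline{W_{il}}W'_{il}$
equals $\Tr[E^\dagger T^{\alpha+i\vartheta/2}E'T^{\alpha-i\vartheta/2}]$. By Wick's
theorem it is the exponential of the contraction between the two exponents. The
two nonzero elementary contractions are
\[
 \frac{c^2}\lambda\Tr[aT^{\alpha+i\vartheta/2}a^\dagger T^{\alpha-i\vartheta/2}]
 =\frac{e^{-i\vartheta u}}{h(u)},\qquad
 \frac{c^2}\lambda\Tr[a^\dagger T^{\alpha+i\vartheta/2}aT^{\alpha-i\vartheta/2}]
 =\frac{e^{i\vartheta u}}{h(u)} .
\]
Multiply over pairs and take $W=W(vz)$, $W'=W(v'z)$. The sum becomes
$\exp[\bar vv'\int e^{i\vartheta u}\dd\mu]$. Comparing powers of $\bar vv'$ shows
that $\sum_{i,l}(\sigma_i\sigma_l)^{\alpha-1}|W_{k,il}|^2\delta_{u_{il}}=\mu^{*k}$.
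With $E$ in place of $E^\dagger$, the same calculation gives $\nu^{*k}$. A pair with
$\lambda_j=0$ has $\kappa_j=0$ and contributes the factor
$\ket{e(x_j)}\langle e(\bar y_j)|$, for which the last claims are immediate.
\end{proof}

\section{Gaussian optimality down to order one half}\label{sm:above}

Until the last paragraph of this section, $1<p<2$. Then $d\le(2/p-1)h$, so
$Q_X\ge(2-2/p)H_X$. We put $Q_X(Y)=\infty$ when $H_X(Y)=\infty$.

\subsection{Two properties of the second variation}

\begin{lemma}[Expansion in infinite dimension]\label{lem:expand}
Let $X\in\mathcal S_p$ and
$R(Y)=\|X+Y\|_p^p-\|X\|_p^p-p\operatorname{Re}\ell_X(Y)$. If $Y_t=tY+O(t^2)$ in
$\mathcal S_p$, then $R(Y_t)/t^2\to\alpha Q_X(Y)$ as $t\to0$.
\end{lemma}

\begin{proof}
The function $R$ is convex and nonnegative, so for $0<\eta<1$
\begin{equation}
 R(Y+Z)\le(1-\eta)R\bigl(Y/(1-\eta)\bigr)+\eta R(Z/\eta).
 \label{eq:convex}
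\end{equation}
The Clarkson--McCarthy inequality
$\|X+Z\|_p^p+\|X-Z\|_p^p\le2\|X\|_p^p+2\|Z\|_p^p$ \cite{McCarthy} gives
$R(Z)\le2\|Z\|_p^p$. This is $o(t^2)$ for $Z=O(t^2)$. Using
Eq.~\eqref{eq:convex} in both directions, we may therefore assume $Y_t=tY$.

Suppose $Y$ has finitely many nonzero entries and $H_X(Y)<\infty$. Then $Y$
vanishes between the two kernels of $X$. In the finite block containing $Y$, the
singular values that emerge from zero are $O(t^2)$ and contribute $o(t^2)$. The
others obey Eq.~\eqref{eq:taylor}, as one sees by cutting off $|x|^p$ smoothly
near zero. This proves the claim for such $Y$.

For general $Y$, let $Y_N$ be its compressions to increasing finite sets of rows
and columns, containing the same nonzero singular values. Pinching onto this
block and its complement, and using convexity on the complement, gives
$R(tY)\ge R(tY_N)$. Similarly, a nonzero entry $Y_{il}$ between the kernels gives
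$R(tY)\ge|tY_{il}|^p$. Hence $\liminf R(tY)/t^2\ge\alpha Q_X(Y)$.

For the upper bound, let $H_X(Z)<\infty$ and split $Z=Z'+Z''$, where $Z'$ keeps the
entries with $\sigma_i\ge\sigma_l$. We use $\Tr B^\alpha\le\sum_iB_{ii}^\alpha$ for
$B=(X+Z')(X+Z')^\dagger$, and then concavity of each term. This gives
$R(Z')\le\alpha\sum_{i,l}\sigma_i^{p-2}|Z'_{il}|^2\le H_X(Z')$. The same holds for
$Z''$ with columns in place of rows, so $R(Z)\le2H_X(Z)$ by convexity. Now
Eq.~\eqref{eq:convex} yields
\[
 \limsup_{t\to0}R(tY)/t^2\le\alpha Q_X(Y_N)/(1-\eta)+2H_X(Y-Y_N)/\eta .
\]
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}[Tensor inequality]\label{lem:tensor}
For all real $u,v$,
\begin{equation}
 |d(u+v)-d(u)d(v)|\le h(u+v)-h(u)h(v).
 \label{eq:tensor}
\end{equation}
Consequently $H_{X\otimes X'}\ge H_X\otimes H_{X'}$, and whenever the terms are finite,
\begin{equation}
 Q_{X\otimes X'}\Bigl(\sum_aY_a\otimes Z_a\Bigr)\ge
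 \sum_{a,b}H_X(Y_a,Y_b)H_{X'}(Z_a,Z_b)-\operatorname{Re}\sum_{a,b}D_X(Y_a,Y_b)D_{X'}(Z_a,Z_b).
 \label{eq:tensorQ}
\end{equation}
\end{lemma}

\begin{proof}
Put $A=h-d=\sinh((p-1)u)/\sinh u$ and $B=h+d=\cosh((p-1)u)/\cosh u$. Let
$t=\tanh u$, and let primes denote values at $v$. The addition formulas give
\[
 A(u+v)-\frac{AB'+BA'}2=\frac{(t-t')(AB'-BA')}{2(t+t')},\qquad
 B(u+v)-\frac{BB'+AA'}2=\frac{(1-tt')(BB'-AA')}{2(1+tt')} .
\]
Since $0<p-1<1$, the ratio $A/B=\tanh((p-1)u)/\tanh u$ lies in $(0,1)$ and
increases with $|u|$. Both $AB'-BA'$ and $(t-t')/(t+t')$ thus have the sign of
$|u|-|v|$. So both right-hand sides are nonnegative, the case $t+t'=0$ following
by continuity. As $(AB'+BA')/2=hh'-dd'$ and $(BB'+AA')/2=hh'+dd'$, this is
Eq.~\eqref{eq:tensor}. Apply it to each pair of transposed entries, with
$2|Y_{il}Y_{li}|\le|Y_{il}|^2+|Y_{li}|^2$, to obtain Eq.~\eqref{eq:tensorQ}. Zero
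singular values are covered by continuity or carry infinite weight on the left.
\end{proof}

We also need a consequence of the Schur product theorem. Call a pair of matrices
$(H,D)$ \emph{admissible} if $D=D^\top$ and $|v^\top Dv|\le v^\dagger Hv$ for all
$v$. Write $H\bullet H'=\sum_{a,b}H_{ab}H'_{ab}$. By polarization, admissibility
makes $\bigl(\begin{smallmatrix}H&\bar D\\D&\bar H\end{smallmatrix}\bigr)$ positive
semidefinite. The entrywise product of two such matrices is again positive
semidefinite. Testing it on vectors with constant blocks gives, for two admissible pairs,
\begin{equation}
 |D\bullet D'|\le H\bullet H' .
 \label{eq:schur}
\end{equation}

\subsection{A lower bound for the Schatten norm}

\begin{lemma}\label{lem:main}
Let $L$ be an isometry and $K$ a matrix such that
\begin{equation}
 |Kv|^2+2\operatorname{Re}q(Lv)\le|v|^2\quad\text{for all }v.
 \label{eq:hyp}
\end{equation}
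For a polynomial $f$, put $\cV f=f(\partial_v)W(Lv)|_{v=0}$ and
$\Gamma_Kf=f(\partial_v)e(Kv)|_{v=0}$. Then $\|\Gamma_Kf\|\le\|\cV f\|_p$.
\end{lemma}

\begin{proof}
Fix $r<1$ and a bound on the degree, and write $\Gamma=\Gamma_{rK}$. On this
finite-dimensional space $\|\cV f\|_p$ is a norm. Let $f$ maximize $\|\Gamma f\|$
subject to $\|\cV f\|_p=1$, with maximum $M\ge1$. It suffices to show $M=1$ and
then let $r\uparrow1$. Put $X=\cV f$ and $F=\Gamma f/M$.

\emph{Optimality conditions.} The first variation gives
$\ell_X(\cV k)=\langle F,\Gamma k\rangle/M$ for every $k$ in the space. Define
\[
 \beta_a=\ell_X(\cV\partial_af),\qquad k_a=\partial_af-\beta_af,\qquad Y_a=\cV k_a,\qquad
 C_{ab}=\langle\Gamma k_a,\Gamma k_b\rangle/M^2 .
\]
Then $\ell_X(Y_a)=0$ and $\Gamma k_a\perp F$. Let $\hat n$ be the total photon number
and $S=\langle F,\hat nF\rangle$. We have $\hat n\Gamma=\Gamma\,z\cdot\partial$ and
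$a_c\Gamma=r\sum_bK_{cb}\Gamma\partial_b$. Therefore, with $A=K^\dagger K$,
\begin{equation}
 S=\ell_X\bigl(\cV(z\cdot\partial f)\bigr)=r^2\bigl(|K\beta|^2+A\bullet C\bigr).
 \label{eq:S1}
\end{equation}

\emph{Rotation.} A real beam splitter applied to two copies of every output and
environment mode is local and commutes with $S_\lambda\otimes S_\lambda$. It maps
$W(z)\otimes T$ to $W(z\cos\theta)\otimes W(z\sin\theta)$. Hence
\[
 X_\theta=(\cV\otimes\cV)\bigl[f(z\cos\theta+z'\sin\theta)\bigr]
\]
is the image of $X\otimes T$ under local unitaries, and $\|X_\theta\|_p=1$. Write
$Z(v)=W_1(Lv)=\sum_av_aZ_a$. Then $X_\theta=X\otimes T+\theta\Delta+O(\theta^2)$, with
\[
 \Delta=X\otimes Z(\beta)+\sum_aY_a\otimes Z_a .
\]
By Lemma~\ref{lem:wick}, $\ell_T(\cV k)=k(0)$. Thus $\ell_{X\otimes T}=\ell_X\otimes\ell_T$
takes the value $\ell_X(\cV[f(z\cos\theta)])=1-\theta^2S/2+O(\theta^4)$ on $X_\theta$.
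Lemma~\ref{lem:expand} now gives
\begin{equation}
 S=Q_{X\otimes T}(\Delta).
 \label{eq:S2}
\end{equation}

\emph{Comparison.} Lemma~\ref{lem:wick} gives $H_T(Z_a,Z_b)=\delta_{ab}$, and
$D'_{ab}=D_T(Z_a,Z_b)$ satisfies $v^\top D'v=2q(Lv)$. Since $S<\infty$,
Lemma~\ref{lem:tensor} shows that all $H_X(Y_a)$ are finite. Let $H$ and $D$ be the
matrices of $H_X$ and $D_X$ on the $Y_a$. Maximality of $f$ along
$f+t\sum_av_ak_a$, with Lemma~\ref{lem:expand}, gives
$v^\dagger Cv\le v^\dagger Hv-\operatorname{Re}v^\top Dv$. Varying the phase of $v$
shows that $(H-C,D)$ is admissible. By Eq.~\eqref{eq:hyp}, so is $(1-A,D')$. The
matrices $C$, $A$, $H-C$ and $1-A$ are positive semidefinite, so Eq.~\eqref{eq:schur} yields
\[
 |D\bullet D'|\le(H-C)\bullet(1-A)\le\Tr H-A\bullet C .
\]
The two terms of $\Delta$ are orthogonal for both $H_{X\otimes T}$ and
$D_{X\otimes T}$, because their cross terms contain the factor $\ell_X(Y_a)=0$. The
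first term contributes $Q_T(Z(\beta))\ge|K\beta|^2$, by Eq.~\eqref{eq:hyp}. By
Eq.~\eqref{eq:tensorQ}, the second contributes at least
$\Tr H-\operatorname{Re}D\bullet D'\ge A\bullet C$.

Equations~\eqref{eq:S1} and~\eqref{eq:S2} thus give $S\ge S/r^2$, so $S=0$. Then $F$
is a multiple of the vacuum, and $M=|f(0)|=|\ell_T(\cV f)|\le1$ by H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}

Put $N(f)=\|T_{Jf}\|_p\ge\|f\|$, and let $N_{\rm G}$ be its infimum over Gaussian
unit vectors. As in Ref.~\cite{GA2}, we use heat damping to obtain an extremizer.
For $\epsilon>0$, the ratio $\|e^{-\epsilon\hat n}f\|/N(f)$ is continuous on Gaussian
unit vectors. It tends to zero when their parameters leave compact sets, so it
has a maximizer $f_0$.

Use the normal form~\eqref{eq:normal} at $f_0$. Let $G$ be the damping operator in
these input coordinates, followed by a Gaussian unitary chosen so that
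$G\ket0=c_0\ket0$ with $c_0>0$. Then $Ge(v)=c_0e^{\phi(v)}e(Kv)$ for a matrix $K$ and
a polynomial $\phi$ of degree at most two with $\phi(0)=0$. The tangent vectors
to the Gaussian family at the vacuum are the polynomials of degree at most two.
Stationarity says that $f\mapsto\langle0|Gf\rangle/c_0$ and
$f\mapsto\ell_T(T_{Jf})/g$ agree on them. On $e(v)$ these functionals equal
$e^{\phi(v)}$ and $e^{q(Lv)}$, so $\phi(v)=q(Lv)$. Since $G$ is a contraction,
$\|Ge(tv)\|\le\|e(tv)\|$, and $t\to\infty$ gives Eq.~\eqref{eq:hyp}.

The map $f\mapsto\tilde f=f(\partial_v)[e^{-q(Lv)}e(v)]_{v=0}$ is a bijection of the
polynomials, with $G\tilde f=c_0\Gamma_Kf$ and $T_{J\tilde f}=g\cV f$.
Lemma~\ref{lem:main} therefore proves, for all polynomials $f$,
\begin{equation}
 \|Gf\|\le(c_0/g)N(f)\le N(f)/N_{\rm G}.
 \label{eq:damped}
\end{equation}

This extends to every $f$ with $N(f)<\infty$. The functional $N$ is convex, lower
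semicontinuous and invariant under displacements. Averaging displacements over
a narrow Gaussian gives an operator $ct^{\hat n}$ with $0<t<1$, where $c,t\to1$ as
the width shrinks. Hence $N(ct^{\hat n}f)\le N(f)$. The Fock truncations of
$t^{\hat n}f$ converge in the Schwartz topology, in which $N$ is continuous. So
Eq.~\eqref{eq:damped} holds for $t^{\hat n}f$, and then for $f$.

Letting $\epsilon\downarrow0$ gives $N(f)\ge N_{\rm G}\|f\|$, which is Gaussian
optimality. For two channels, the direct sums of their data $\lambda$, $L$ and $K$
again satisfy Eq.~\eqref{eq:hyp}. The same argument gives
$N(f)\ge N_{\rm G,1}N_{\rm G,2}\|f\|$ for every joint input. Product inputs supply the
reverse inequality, proving additivity.

Finally, a thermal mode with Boltzmann ratio $\theta$ has
\[
 S_\alpha=-\log(1-\theta)+\frac1{1-\alpha}\log\frac{1-\theta^\alpha}{1-\theta}.
\]
The last term is jointly continuous for $0<\alpha<1$ and $0\le\theta\le1$. Hence
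$S_\alpha^{\rm G}(\cN)\to S_{1/2}^{\rm G}(\cN)$ as $\alpha\downarrow1/2$. Since
$S_{1/2}\ge S_\alpha$ on every state, both conclusions pass to $\alpha=1/2$.\qed

\section{Gaussian inputs to a channel with one input mode}\label{sm:landscape}

Consider $\cN_{\lambda,x,y}$ with real $x,y$ and all $\lambda_j>0$. Put
$n_j=\lambda_j^2/(1-\lambda_j^2)$. Up to a displacement, which does not affect the
output spectrum, a pure Gaussian input has
$\langle a^\dagger a\rangle=|s|^2/(1-|s|^2)$ and $\langle aa\rangle=s/(1-|s|^2)$ for
some complex $s$ with $|s|<1$. Its output is unitarily equivalent to a product of
thermal modes, with mean occupations $n_j'$. Define
$\chi_x(\tau)=\sum_jx_j^2/(n_j+\tau)$, similarly $\chi_y$, and
\begin{equation}
 b(\tau)=\sum_j\frac{x_jy_j\sqrt{n_j(n_j+1)}\,(2n_j+1)}{(n_j+\tau)(n_j+1-\tau)},\qquad
 w(\tau)=\tau(1-\tau)\bigl[\chi_x(\tau)-\chi_y(1-\tau)\bigr]\bigl[\chi_y(\tau)-\chi_x(1-\tau)\bigr].
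\end{equation}

\begin{lemma}[Output spectrum]\label{lem:spectrum}
As rational functions of $\tau$,
\begin{equation}
 P_s(\tau):=\prod_j\frac{(n_j'+\tau)(n_j'+1-\tau)}{(n_j+\tau)(n_j+1-\tau)}
 =\frac{1+2b\operatorname{Re}s+|s|^2(b^2+w)}{1-|s|^2}.
 \label{eq:P}
\end{equation}
If $\Lambda(s)$ denotes $\log\Tr\rho_{\rm out}^\alpha$, then
\begin{equation}
 \Lambda(s)-\Lambda(0)=\frac12\int_0^1\varrho(\tau)\log P_s(\tau)\,\dd\tau,\qquad
 \int_0^1\varrho\,b\,\dd\tau=2\alpha\,q(x,y),
 \label{eq:landscape}
\end{equation}
where $\varrho(\tau)=\varrho(1-\tau)$ lies between two positive multiples of
$[\tau(1-\tau)]^{\alpha-1}$ that depend only on $\alpha$.
\end{lemma}

\begin{proof}
The $j$th output annihilator is $\xi_ja+\upsilon_ja^\dagger$ plus vacuum terms, with
$\xi_j=x_j\sqrt{n_j+1}$ and $\upsilon_j=y_j\sqrt{n_j}$. In the basis of annihilators and
creators, the symmetrized output covariance is $\Sigma=\Sigma_0+U\Theta U^\top$. Here
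\[
 \Sigma_0=\operatorname{diag}(n_j+\tfrac12,\,n_j+\tfrac12),\qquad
 U=\begin{pmatrix}\xi&\upsilon\\ \upsilon&\xi\end{pmatrix},\qquad
 \Theta=\frac1{1-|s|^2}\begin{pmatrix}|s|^2&s\\ \bar s&|s|^2\end{pmatrix}.
\]
With $I_\pm=1\oplus(-1)$, Williamson's theorem shows that
$\det[\Sigma-(\frac12-\tau)I_\pm]$ is the numerator in Eq.~\eqref{eq:P}. Thus
$P_s=\det(1+\Theta\mathcal G)$, with the $2\times2$ matrix
$\mathcal G=U^\top[\Sigma_0-(\frac12-\tau)I_\pm]^{-1}U$. Using $|x|^2+|y|^2=1$,
\[
 \mathcal G_{11}=1+(1-\tau)[\chi_x(\tau)-\chi_y(1-\tau)],\qquad
 \mathcal G_{22}=1-\tau[\chi_y(\tau)-\chi_x(1-\tau)],\qquad \mathcal G_{12}=b .
\]
Expanding the determinant gives Eq.~\eqref{eq:P}.

A thermal mode has $\log\Tr\omega^\alpha=\varphi(n):=-\log[(n+1)^\alpha-n^\alpha]$. The
derivative $\varphi'$ extends analytically off $[-1,0]$, vanishes at infinity, and has
integrable singularities at the endpoints. Its jump across the cut gives
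\[
 \varphi'(n)=\int_0^1\frac{\varrho(\tau)}{n+\tau}\,\dd\tau,\qquad
 \varrho(\tau)=\frac{\alpha\sin\pi\alpha}{\pi}\,
 \frac{[\tau(1-\tau)]^{\alpha-1}}{|(1-\tau)^\alpha-e^{i\pi\alpha}\tau^\alpha|^2}.
\]
Integration in $n$ gives the first identity in Eq.~\eqref{eq:landscape}. The second
follows from $\sqrt{n_j(n_j+1)}\,\varphi'(n_j)=\alpha\kappa_j$.
\end{proof}

\section{Failure below order one half}\label{sm:below}

Fix $0<\alpha<1/2$. The positive constants $c,C$ depend only on $\alpha$ unless
stated otherwise. We will choose $\varepsilon$ small, then $u_0$ large, and finally
$u$ large. Put $\gamma=\varepsilon/h(u_0)$.

Take four squeezers in three groups. Group $0$ consists of two squeezers with
$\lambda_0=e^{-2u_0}$. Groups $1$ and $2$ each consist of one, with $u_1=u$ and $u_2=2u$.
Choose real amplitudes such that, within group $j$,
$\sum x^2=\sum y^2=A_j$ and $\sum xy=B_j$, where
\begin{equation}
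 A_j=B_j=\gamma h(u_j)\quad(j=1,2),\qquad A_0=\tfrac12-A_1-A_2,\qquad
 B_0=-\gamma\,\frac{d(u_1)+d(u_2)}{\kappa_0}.
\end{equation}
As $u\to\infty$, $A_0\to1/2$ and $B_0\to0$. Such amplitudes therefore exist for large
$u$, since group $0$ has two modes. By construction $q(x,y)=0$. We assume all
$n_j\le1/8$, so that $h(u_j)$ is comparable to $n_j^{(1-\alpha)/2}$.

\subsection{The vacuum is the best Gaussian input}

Here $\chi_x=\chi_y$, so $w=\tau(1-\tau)[\chi_x(\tau)-\chi_x(1-\tau)]^2$. Every term in
the bracket has the sign of $1-2\tau$. Let $b_j$ and $w_j$ be the functions obtained
by keeping only group $j$. Then $b=\sum_jb_j$ and $w\ge w_j$. For $0<\tau<1/2$,
\begin{equation}
 |b_j|\le\frac{C|B_j|\sqrt{n_j}}{n_j+\tau},\qquad
 \frac{b_j^2}{w_j}\le\frac{Cn_j}{\tau(1-2\tau)^2}.
 \label{eq:bj}
\end{equation}
All these functions are symmetric under $\tau\to1-\tau$. For $k=1,2$ put
$I_k=\int\varrho\,|b|^k[1+\log_+(b^2/w)]\,\dd\tau$. At each $\tau$ we have $|b|\le3|b_j|$
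for some $j$. Inserting Eq.~\eqref{eq:bj} and rescaling $\tau$ by $n_j$ gives
$I_k\le C\sum_j|B_j|^kn_j^{\alpha-k/2}$. Consequently, as $u\to\infty$,
\begin{equation}
 I_1\to0,\qquad\limsup I_2\le C\gamma^2\le C\varepsilon^2n_0^{\alpha-1}.
 \label{eq:I}
\end{equation}

For complex $\zeta$ and $\eta>0$,
\[
 \log\bigl(|1+\zeta|^2+\eta|\zeta|^2\bigr)\ge2\operatorname{Re}\zeta
 -C\bigl[1+\log_+(1/\eta)\bigr]\min\{|\zeta|,|\zeta|^2\}.
\]
For $|\zeta|\le1/2$ this is Taylor's formula. Otherwise the argument of the logarithm
is at least $\min\{1,\eta\}/4$. We apply it with $\zeta=sb$ and $\eta=w/b^2$, noting that
$P_s\ge|1+sb|^2+|s|^2w$.

On the interval $n_0\le\tau\le2n_0$ we keep more. There $w\ge c/n_0$, and $|b|\le1/2$ for
large $u$, so
\[
 \log P_s\ge2b\operatorname{Re}s-2|sb|^2+\log(1+c|s|^2/n_0).
\]
This interval has $\varrho$-measure at least $cn_0^\alpha$. The terms linear in $s$
integrate to zero because $q(x,y)=0$. Hence Eq.~\eqref{eq:landscape} gives
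\begin{equation}
 \Lambda(s)-\Lambda(0)\ge cn_0^\alpha\log(1+c|s|^2/n_0)-C\min\{|s|I_1,|s|^2I_2\}.
\end{equation}
For $|s|^2\le n_0$ the first term is at least $cn_0^{\alpha-1}|s|^2$. By Eq.~\eqref{eq:I},
it dominates $C|s|^2I_2$ for large $u$ if $\varepsilon=\varepsilon(\alpha)$ is small enough.
We fix such an $\varepsilon$. For $|s|^2\ge n_0$ the first term is at least $cn_0^\alpha$,
which exceeds $CI_1$ for large $u$. Thus, for each $u_0$ with $n_0\le1/8$ and all
sufficiently large $u$, the vacuum attains $S_\alpha^{\rm G}$.

\subsection{Three photons do better}

Since $q(x,y)=0$, we have $T_{J\ket3}/g=Y:=W_3(x,y)$. In Lemma~\ref{lem:wick}, both
$\mu$ and $\nu$ have atoms of mass $\gamma$ at $\pm u$ and $\pm2u$. At $\pm u_0$, the masses of
$\mu$ tend to $m_0=1/(2h(u_0))=\gamma/(2\varepsilon)$ as $u\to\infty$, and those of $\nu$ tend to
zero. Since $h$ and $d$ vanish at infinity, only triples of atoms with bounded sum
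survive this limit. There are eight triples of $\pm u_0$. There are twenty-four with
one entry $\pm u_0$ and two opposite large entries. Finally, there are the six
resonant triples, which are the orderings of $\pm(u,u,-2u)$. Therefore
\begin{align}
 \lim H_T(Y)&\le8m_0^3h(u_0)+24m_0\gamma^2h(u_0)+6\gamma^3h(0)
 =(\varepsilon^{-2}+12)\gamma^2+6\alpha\gamma^3,\\
 \lim D_T(Y)&=6\gamma^3d(0)=6(1-\alpha)\gamma^3 .
\end{align}
Choose $u_0$ so large that $6(1-2\alpha)\gamma>\varepsilon^{-2}+12$. Then $Q_T(Y)<0$ for all
large $u$. Fix such a $u$, for which the vacuum is also the best Gaussian input.

It remains to justify the expansion for $p<1$. Constants may now depend on the
channel. By Eq.~\eqref{eq:coherent}, $Y=BT$, where $B$ is an odd cubic polynomial in
the ladder operators. Compress to total photon number at most $N$, so that
$\|B_N\|\le CN^{3/2}$, and put
\[
 f_N(t)=\Tr\bigl[T_N(1+tB_N^\dagger)(1+tB_N)T_N\bigr]^\alpha .
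\]
For real $t$ this is $\|T_N+tY_N\|_p^p$. For complex $|t|\le1/(4\|B_N\|)$, the matrix in
brackets has positive definite Hermitian part, so $f_N$ is analytic. Weyl's inequality
between eigenvalues and singular values \cite{Bhatia} gives $|f_N|\le2^\alpha$ on this
disc. Cauchy's estimate thus bounds the remainder in Eq.~\eqref{eq:taylor} by
$C|t|^3N^{9/2}$. The linear term vanishes because $B$ is odd.

For $p\le1$ the functional $\|\cdot\|_p^p$ is subadditive \cite{McCarthy}. Hence the entries
omitted from $T+tY$ add at most $Ce^{-cN}$. Taking $N=\lceil\log^2|t|\rceil$ gives
\[
 \|T+tY\|_p^p\le1+\alpha t^2Q_T(Y)+o(t^2)<1
\]
for small real $t\ne0$. Normalizing the input lowers this value further. This proves
Theorem~\ref{thm:threshold}(b).\qed

\section{Concave trace functionals}\label{sm:rigid}

The functions $ax-bx^\alpha$ have Gaussian optimizers by Corollary~2 of Ref.~\cite{GA2}.
Conversely, let $f$ be as in Theorem~\ref{thm:rigid}, and assume Gaussian inputs are
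optimal for all $\cN_{\lambda,x,y}$ with two output modes. Subtract a linear term so that
$f'(0)=0$. All supergradients of $f$ on $(0,1)$ are then negative. Write
$\theta_j=\lambda_j^2$, fix distinct $\theta_1,\theta_2\in(0,1)$, and for small $\eta>0$ take
\[
 x=(\sqrt{1-2\eta^2},\,\eta),\qquad y=(\eta,\,0).
\]

\emph{The best Gaussian input.} On a Gaussian input the functional is a continuous
negative function $\Phi(n_1',n_2')$. It tends to zero when either argument tends to
infinity, since $f(x)=o(x)$. It is also strictly increasing in $n_1'$. Indeed,
$\Tr f(\rho)=-\int\Tr(\rho-t)_+\,\dd m(t)$, where $m=-f''$ has full support. Heating a
mode moves the spectrum down in the majorization order and strictly lowers its
largest entry.

At $\eta=0$ we have $n_2'=n_2$, and Eq.~\eqref{eq:P} gives
$n_1'(n_1'+1)=n_1(n_1+1)/(1-|s|^2)$. So $s=0$ is the unique minimizer. For small $\eta$,
Eq.~\eqref{eq:P} also gives $P_s(1/2)\ge c/(1-|s|^2)$ with $c>0$ independent of $\eta$. Hence a
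Gaussian minimizer $s_\eta$ exists, and $s_\eta\to0$ as $\eta\to0$. Let $(\lambda',x',y')$ be the
normal form~\eqref{eq:normal} at this input. Then $\theta_j'=\lambda_j'^2\to\theta_j$.

We claim that $x_1'y_1'$ and $x_2'y_2'$ are not both zero. Otherwise local phase rotations
make $x',y'$ real, and Lemma~\ref{lem:spectrum} in the new coordinates shows that $P_s(\tau)$ is
stationary at $s_\eta$ for every $\tau$. In the original coordinates, with
$s=e^{i\vartheta}\tanh r$,
\[
 P_s=1+(1+b^2+w)\sinh^2r+b\cos\vartheta\sinh2r .
\]
As $b\ne0$, stationarity requires $r>0$ and makes $1+b^2+w$ a constant multiple of $b$. But
$b$ has no pole at $\tau=-n_2$, since $y_2=0$. The function $w$ does have one, because
$x_2\ne0$ and $\chi_y(-n_2)-\chi_x(1+n_2)\ne0$ for small $\eta$. This proves the claim.

\emph{Stationarity against all inputs.} Let $p_{\boldsymbol k}$, $\boldsymbol k=(k_1,k_2)$, be the
eigenvalues of the optimal output $\rho_0$. Choose supergradients
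$\varphi_{\boldsymbol k}\in\partial f(p_{\boldsymbol k})$, and let $O$ be the bounded diagonal operator
with these entries. Concavity gives
\[
 \Tr f(\rho)\le\sum_{\boldsymbol k}f(\rho_{\boldsymbol{kk}})\le\Tr f(\rho_0)+\Tr O(\rho-\rho_0).
\]
By assumption our Gaussian input is optimal among all inputs. It therefore minimizes the
expectation of $J^\dagger(O\otimes1)J$, and is an eigenvector of this operator. Equivalently,
$\langle\Psi_{\lambda'}|(O\otimes1)Je(v)\rangle$ does not depend on $v$.

Define $\pi_k(\theta,\xi)$ by
\begin{equation}
 \sum_{k\ge0}\pi_k(\theta,\xi)z^k=\frac{1-\theta}{1-\theta z}\exp\frac{\xi(z-1)}{1-\theta z}.
 \label{eq:pi}
\end{equation}
For one pair, Eq.~\eqref{eq:coherent} shows that this is
$\langle\Psi_\lambda|z^{\hat n_A}S_\lambda e(x,y)\rangle$, with $\xi=\lambda xy$. Hence
\begin{equation}
 \sum_{\boldsymbol k}\varphi_{\boldsymbol k}\,\pi_{k_1}(\theta_1',t\omega_1)\,\pi_{k_2}(\theta_2',t\omega_2)
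 \quad\text{is independent of }t\in\mathbb C,
 \label{eq:euler}
\end{equation}
where $\omega$ is the unit vector along $(\lambda_1'x_1'y_1',\lambda_2'x_2'y_2')$.

\emph{A weak second mode.} Keep $\theta_1=\theta$ fixed. Let $\eta\to0$ and then $\theta_2\to0$, along
subsequences on which $\omega$ and every $\varphi_{\boldsymbol k}$ converge. The $\varphi_{\boldsymbol k}$ are
uniformly bounded, and by Eq.~\eqref{eq:pi} the $\pi_k$ decay exponentially in $k$, uniformly
for bounded $t$. So Eq.~\eqref{eq:euler} passes to the limit. Terms with $k_2\ge1$ vanish
because $f'(0)=0$, and $\pi_0(0,\xi)=e^{-\xi}$. We obtain supergradients
$\varphi_k\in\partial f((1-\theta)\theta^k)$ with
\[
 \sum_k\varphi_k\pi_k(\theta,t\omega_1)=c_0e^{t\omega_2},\qquad c_0<0 .
\]
This forces $\omega_1\ne0$, so $\sum_k\varphi_k\pi_k(\theta,\xi)=c_0e^{\beta\xi}$ for some $\beta$.

For small $\xi$, replace $\xi$ by $t\xi$ and integrate against $e^{-t}\dd t$ on $(0,\infty)$. By
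Eq.~\eqref{eq:pi}, $\pi_k$ turns into $(1-\vartheta)\vartheta^k$, where $\vartheta=(\theta+\xi)/(1+\xi)$.
Therefore
\[
 \sum_k\varphi_k\vartheta^k=\frac{c_0}{1-\vartheta-\beta(\vartheta-\theta)}
\]
near $\vartheta=\theta$, and hence in the unit disc. Thus, for every $\theta\in(0,1)$, there are
supergradients of $f$ at the points $(1-\theta)\theta^k$ that form a geometric sequence.

\emph{The functional equation.} Put $\psi(t)=\log[-f'(e^{-t})]$ for $t>0$. This function is
decreasing, and multivalued at its jumps. For each step $\Delta>0$, suitable values of $\psi$
are affine in $k$ along the progression $t_k=-\log(1-e^{-\Delta})+k\Delta$. By monotonicity,
$\sigma=-\lim_{t\to\infty}\psi(t)/t$ exists, and the slope along every progression is $-\sigma$.
So $\psi(t)+\sigma t$ takes one value $a_\Delta$ at all the $t_k$.

Monotonicity also gives $|\psi(t)+\sigma t-a_\Delta|\le2\sigma\Delta$ for $t\ge t_1$. Taking $\Delta$ small shows
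that $\psi(t)+\sigma t$ has a limit $a$ at infinity. Hence $a_\Delta=a$ for all $\Delta$. As $\Delta$
varies, $t_0$ covers $(0,\infty)$. Thus $-e^ax^\sigma\in\partial f(x)$ for every $x\in(0,1)$, and
$f(x)=-e^ax^{1+\sigma}/(1+\sigma)$, with $\sigma>0$ by strict concavity. This proves
Theorem~\ref{thm:rigid}.\qed

\section{Entanglement of formation}\label{sm:formation}

Jensen's inequality gives $E^{\rm av}_{F,\alpha}\le E^{\rm c}_{F,\alpha}$. We show that the
ensemble~\eqref{eq:family} attains $G_\alpha(V)$, and then improve on it. Write
$\lambda=\tanh r$, and let $a,b$ be the annihilators of $A$ and $B$.

\emph{The Gaussian value.} We use the following facts from the covariance-geometry section
of the Supplemental Material of Ref.~\cite{GA2}. If $\Gamma_0,\Gamma_1\le V$ are pure covariances,
their matrix geometric mean is pure and lies below $V$. Its min-entropy of entanglement is at
most the average of theirs.

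The covariance $V$ is invariant under the local rotation $(a,b)\to(ia,-ib)$, which acts on
covariances as an involution. Take the geometric mean of any feasible seed with its
rotated image. The result is a feasible invariant seed whose two-mode squeezing $r'$ is no
larger. An invariant pure Gaussian state is a two-mode squeezed vacuum, with some phase.

Put $\tau=(\lambda+\delta)/(1+\lambda\delta)\in(\lambda,1)$ and $c=b-\tau a^\dagger$. The displacements in
Eq.~\eqref{eq:family} leave $c$ unchanged, so $\langle c^\dagger c\rangle=(\tau\cosh r-\sinh r)^2$ in
$\rho_V$. In the invariant seed, $\langle c^\dagger c\rangle\ge(\tau\cosh r'-\sinh r')^2$. This function of
$r'$ is strictly decreasing on $[0,r]$, and $\langle c^\dagger c\rangle$ is monotone in the covariance.
Hence $r'\ge r$. All R\'enyi entanglements increase with the squeezing, so $\Psi_\lambda$ attains $G_\alpha(V)$.

\emph{A better ensemble.} For unnormalized vectors put $E(\psi)=\|T_\psi\|_p^2/g^2$, so that
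$E(\psi_\zeta)=1$. It suffices to find a decomposition of $\rho_V$ with total cost $E$ below one.
Let $\chi$ be a finite combination of the $\psi_\zeta$. Apply
$\Tr\omega^\alpha\le\sum_k\omega_{kk}^\alpha$ in the Schmidt basis of $\psi_\zeta$, and then concavity of each
term. This gives
\begin{equation}
 E(\psi_\zeta+t\chi)\le1+2t\operatorname{Re}\ell_\zeta(\chi)+O(t^2),
 \label{eq:firstorder}
\end{equation}
where $\ell_\zeta(\chi)=\ell_{T_{\psi_\zeta}/g}(T_\chi/g)$. The coefficient of $t^2$ is finite because the
Schmidt probabilities $p_k$ of the seed and any displaced thermal marginal $\omega$ with the same
temperature satisfy $\sum_kp_k^{\alpha-1}\omega_{kk}<\infty$.

Undoing the displacement and using Lemma~\ref{lem:wick}, we find
\begin{equation}
 \ell_\zeta(\psi_{\zeta'})=\langle\psi_\zeta|\psi_{\zeta'}\rangle\,e^{\kappa\delta|\zeta-\zeta'|^2}
 =m(\zeta)m(\zeta')\exp\bigl[(1-\kappa\delta)\bar\zeta\zeta'+(\delta^2-\kappa\delta)\zeta\bar\zeta'\bigr].
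 \label{eq:kernel}
\end{equation}
Here $\kappa=(\lambda^{p-1}-\lambda)/(1-\lambda^p)>0$, and $m$ is a radial Gaussian factor with $m(0)=1$.

Let $\omega=e^{2\pi i/5}$ and $\epsilon>0$. For $j=1,\ldots,5$ put
\[
 \zeta_j=\epsilon\omega^j,\qquad c_j=\frac{\sqrt2\,\omega^{2j}}{5\delta^2\epsilon^2},\qquad
 \chi=\sum_jc_j\psi_{\zeta_j}.
\]
As $\epsilon\to0$, the sum selects the term $\bar\zeta^2$, so $\chi\to S_\lambda\ket{0,2}$. The exponential
decay in Eq.~\eqref{eq:coherent} gives $E(\chi)\to E(S_\lambda\ket{0,2})$, a finite number independent
of $\delta$. On the other hand, Eq.~\eqref{eq:kernel} gives
\[
 \sum_j\bar c_j\,\ell_{\zeta_j}(\chi)\longrightarrow(1-\kappa/\delta)^2 .
\]
For all sufficiently small $\delta$ we can thus fix $\epsilon$ such that
$\operatorname{Re}\sum_j\bar c_j\ell_{\zeta_j}(\chi)>E(\chi)$.

With $\psi_j'=\psi_{\zeta_j}-t\bar c_j\chi$ we have the exact identity
\[
 \sum_j\ket{\psi_{\zeta_j}}\langle\psi_{\zeta_j}|
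 =\sum_j\ket{\psi_j'}\langle\psi_j'|+\Bigl(2t-t^2\sum_j|c_j|^2\Bigr)\ket\chi\langle\chi| .
\]
For small $t>0$ the last coefficient is positive. By Eq.~\eqref{eq:firstorder}, the total cost
of the right-hand side is then strictly less than five.

Shifting all five labels by a common $\zeta$ is a local displacement, so it preserves this
gain. Average the shifted groups uniformly over $|\zeta|\le1$. The resulting measure on labels
has a bounded density and compact support. A small positive multiple of it therefore lies
below the Gaussian law defining $\rho_V$. Replacing that part of the ensemble by the improved
decomposition leaves $\rho_V$ unchanged and strictly lowers the cost. This proves
Theorem~\ref{thm:formation}.\qed

\end{document}
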